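\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Error Bounds for Vector-Valued Kernel Ridge Regression in Any Output Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic error bounds for kernel regression are tight for scalar outputs and along a fixed output direction, but the available bounds on the norm of a vector-valued error can be arbitrarily conservative. We consider kernel ridge regression from $m$ samples with Hilbert-space outputs and norm-bounded noise. We construct a nonincreasing sequence of pointwise bounds, in which level $r$ combines $r$ adaptively chosen scalar maximizations with a convex program in $m+1$ variables. For every operator-valued kernel, level $(m+1)(m+2)(m+3)/3$ equals the worst-case error, and each level $r\ge m$ is within a factor $\sqrt{(r+1)/(r+1-m)}$ of it. For separable kernels, level $m$ is already exact. Below level $m$, no finite factor is possible. These guarantees do not depend on the output dimension and do not require an invertible Gram operator. A further bound, obtained from convex programs alone, is within a factor $\sqrt{m+1}$. Two examples illustrate the results.
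\end{abstract}

\section{Introduction}
A learned model can be used in robust control only if its error can be certified. Kernel methods provide such certificates without a probabilistic noise model: it is enough to bound the noise and the norm of the unknown map in a reproducing kernel Hilbert space (RKHS). For scalar outputs, an explicit bound for kernel ridge regression (KRR) was given in~\cite{maddalena}. The best possible bounds were later obtained by convex optimization, for pointwise~\cite{scharnhorst} and for energy-bounded noise~\cite{lahr25}.

The situation is less complete when the outputs are state vectors, trajectories or fields. Wang and Jones~\cite{wang} bound the norm of the KRR error for outputs in a Hilbert space. Their bound inverts the Gram operator and treats interpolation, noise and regularization separately, so it can exceed the worst-case error by any factor. For finite-dimensional outputs, Lahr et al.~\cite{lahr26} determine the exact worst-case value in each fixed direction and give a family of enclosing ellipsoids. The optimal norm bound follows from their result only after a nonconvex search over the whole unit sphere of the output space. As we show, the best of their ellipsoids can also lose an arbitrary factor.

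In optimization terms, the task is to maximize a convex quadratic over $m+1$ ellipsoids or elliptic cylinders, where $m$ is the number of samples. The S-procedure~\cite{polik} loses a logarithmic factor if these sets are concentric~\cite{nrt}. Otherwise, its guarantees~\cite{tseng,xia} deteriorate as the constraints become nearly incompatible, which is when the data are most informative. It is exact for certain matrix problems with few constraints~\cite{beck}, corresponding here to multiples of the identity kernel with large output dimension. Dikin ellipsoids lose a factor of order $m$ in norm~\cite{fu,zhang,dikin}, and algebraic algorithms treat finite-dimensional instances with fixed $m$~\cite{barvinok,bienstock}. Branching along eigenvectors of a relaxed solution is an established way to strengthen the relaxation~\cite{saxena,anstreicher}.

In this paper, we condition the S-procedure on the values of finitely many linear functionals of the unknown map, and then maximize over these values. We prove that $O(m^3)$ adaptively chosen functionals remove the relaxation gap entirely, for every kernel and in any output dimension. We also prove that $m$ is the exact number of functionals needed for a finite approximation factor, and that $m$ explicit functionals give the optimal bound for separable kernels. Finally, we derive a bound that uses only convex programs and loses at most $\sqrt{m+1}$, however nearly incompatible the constraints are.

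\section{Preliminaries and Problem Formulation}
\subsection{Notation}
All Hilbert spaces are real, and we omit subscripts on norms when the space is clear. Let $[m]=\{1,\dots,m\}$ with $m\ge1$. The symbol $\preceq$ is the semidefinite order, and $u\otimes u$ is the operator $z\mapsto\ip uz u$. The eigenvalues of a compact operator $C\succeq0$ are $\rho_1(C)\ge\rho_2(C)\ge\cdots$, padded with zeros. A \emph{quadratic} is a function $p(g)=\ip g{Ag}+2\ip bg+c$ with $A$ bounded and self-adjoint. Its polar form
\[
p[g,h]=\ip g{Ah}+\ip b{g+h}+c
\]
is symmetric, is affine in each argument, and has $p[g,g]=p(g)$.

\subsection{Vector-Valued RKHS}
Let $\cH$ be an RKHS of maps from a set $\mathcal X$ to a Hilbert space $\cY$~\cite{micchelli}. Thus $g(x)=\Phi(x)^*g$ for bounded operators $\Phi(x):\cY\to\cH$, and the kernel is $K(x,x')=\Phi(x)^*\Phi(x')$. For inputs $x_1,\dots,x_m$, we use the block operators $K_{XX}=[K(x_i,x_j)]_{i,j}$, $K_{Xx}=[K(x_i,x)]_i$ and $K_{xX}=K_{Xx}^*$.

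The kernel is \emph{separable} if $K=kT$, with a scalar kernel $k$ and a bounded operator $T\succeq0$. Let $\cH_k$ be the RKHS of $k$. For $u\in\cY$, $\varphi\in\cH_k$ and $g\in\cH$,
\begin{equation}\label{eq:sep}
\begin{aligned}
\|\varphi(\cdot)Tu\|_\cH&=\|T^{1/2}u\|\,\|\varphi\|_{\cH_k},\\
\|\ip u{g(\cdot)}\|_{\cH_k}&\le\|T^{1/2}u\|\,\|g\|_\cH .
\end{aligned}
\end{equation}
Indeed, $\varphi\mapsto\varphi Tu$ sends $k(\cdot,x')$ to $\Phi(x')u$, so it multiplies inner products by $\ip u{Tu}$. Its adjoint is $g\mapsto\ip u{g(\cdot)}$.

\subsection{Problem Formulation}
The data are $y_i=f(x_i)+\delta_i$ for $i\in[m]$, collected in $\bm y\in\cY^m$. Inputs may repeat. The constants $\bar\delta,\Gamma>0$ are known.

\begin{assumption}\label{as:1}
$\|\delta_i\|_\cY\le\bar\delta$ for all $i\in[m]$.
\end{assumption}
\begin{assumption}\label{as:2}
$f\in\cH$ and $\|f\|_\cH\le\Gamma$.
\end{assumption}

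These two assumptions are in force throughout, and they suffice for all our bounds to be valid. The optimality statements use one more.

\begin{assumption}\label{as:3}
Some $\hat g\in\cH$, of arbitrary norm, satisfies $\|\hat g(x_i)-y_i\|<\bar\delta$ for all $i\in[m]$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:3} holds if $K_{XX}$ is invertible, as in~\cite{wang}, since the data can then be interpolated. It also holds if the noise bound is strict, as in~\cite{lahr26}. The second case admits compact $T$ on an infinite-dimensional space, where $K_{XX}$ is never invertible.
\end{remark}

For $\lambda>0$, the KRR model is $s^*(x)=K_{xX}(K_{XX}+\lambda I)^{-1}\bm y$. Fix a test input $x$. For $g\in\cH$, put $e(g)=g(x)-s^*(x)$ and
\[
q_0(g)=\|g\|^2-\Gamma^2,\qquad q_i(g)=\|g(x_i)-y_i\|^2-\bar\delta^2 .
\]
For $\epsilon\ge0$, let $\cC_\epsilon=\{g:q_i(g)\le\epsilon,\ 0\le i\le m\}$ and
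\[
E_\epsilon=\sup_{g\in\cC_\epsilon}\|e(g)\|,\qquad E=E_0 .
\]
Any $g\in\cC_0$ could have generated the data. Hence $E$ is the smallest bound on $\|s^*(x)-f(x)\|$ that follows from the data and Assumptions~\ref{as:1}--\ref{as:2}.

For comparison, suppose that $K_{XX}$ is invertible. The bound in~\cite[Theorem~1]{wang} can be written as
\begin{equation}\label{eq:wj}
B_{\rm WJ}=\sqrt{\|P(x)\|(\Gamma^2-N_*)}+\nabla+\|\hat s(x)-s^*(x)\|.
\end{equation}
Here $P(x)=K(x,x)-K_{xX}K_{XX}^{-1}K_{Xx}$ and $\hat s(x)=K_{xX}K_{XX}^{-1}\bm y$. The number $N_*$ is the infimum of $\ip{\bm y-\bm\delta}{K_{XX}^{-1}(\bm y-\bm\delta)}$, and $\nabla$ is the supremum of $\|K_{xX}K_{XX}^{-1}\bm\delta\|$, both subject to $\|\delta_i\|\le\bar\delta$. The latter is a nonconvex problem on $\cY^m$. Our aim is to reach $E$ itself while confining the nonconvex maximization to a number of scalars that depends only on $m$.

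\section{Optimal Bounds for Vector-Valued KRR}
\subsection{Bounds on Slices}
A \emph{slice} is a set $\cA=\{g\in\cH:\ip{v_j}g=t_j,\ j\in[r]\}$, where $r=0$ gives $\cA=\cH$. If $f\in\cA$, then $\|e(f)\|^2$ is at most
\begin{equation}\label{eq:D}
D(\cA)=\inf_{\tau\in\R_+^{m+1}}\ \sup_{g\in\cA}\Big\{\|e(g)\|^2-\sum_{i=0}^m\tau_iq_i(g)\Big\}.
\end{equation}
This is a convex program in $\tau$, and $D(\emptyset)=-\infty$. For $0\preceq W\preceq I$, we write $D^W(\cA)$ for~\eqref{eq:D} with $\ip e{We}$ in place of $\|e\|^2$.

The inner supremum has a closed form in terms of KRR with one regularization parameter per sample, as used in~\cite{lahr26}. Let $\cA\ne\emptyset$, and take the $v_j$ orthonormal without loss of generality. Put $a=\sum_jt_jv_j$, $\tilde y_i=y_i-a(x_i)$ and
\[
\tilde K(x,x')=\Phi(x)^*\Big(I-\sum\nolimits_jv_j\otimes v_j\Big)\Phi(x').
\]
For $\Lambda=\operatorname{diag}(\lambda_1I,\dots,\lambda_mI)$ with all $\lambda_i>0$, define $H_\Lambda=(\tilde K_{XX}+\Lambda)^{-1}$ and
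\begin{align*}
z_\Lambda&=a(x)+\tilde K_{xX}H_\Lambda\tilde{\bm y}-s^*(x),\\
P_\Lambda&=\tilde K(x,x)-\tilde K_{xX}H_\Lambda\tilde K_{Xx},\\
\beta_\Lambda&=\Gamma^2-\|a\|^2+\sum\nolimits_i\bar\delta^2/\lambda_i-\ip{\tilde{\bm y}}{H_\Lambda\tilde{\bm y}} .
\end{align*}

\begin{proposition}\label{prop:closed}
Every nonempty slice satisfies
\[
D(\cA)=\inf_{\Lambda,\ \tau_0>\|P_\Lambda\|}\big\{\tau_0\beta_\Lambda+\ip{z_\Lambda}{(I-P_\Lambda/\tau_0)^{-1}z_\Lambda}\big\}.
\]
\end{proposition}
\begin{proof}
Write $g=a+h$ with $h\in\{v_j\}^\perp$. On this subspace, let $Lh=(h(x_i))_i$ and $M=I+L^*\Lambda^{-1}L$. Substitute $w=M^{1/2}(h-L^*H_\Lambda\tilde{\bm y})$. Completing the square gives
\[
q_0+\sum\nolimits_iq_i/\lambda_i=\|w\|^2-\beta_\Lambda,\qquad e(g)=z_\Lambda+Jw,
\]
where $J=\Phi(x)^*M^{-1/2}$. The Woodbury identity gives $JJ^*=P_\Lambda$. For $\tau_i=\tau_0/\lambda_i$ and $\tau_0>\|P_\Lambda\|$, maximizing over $w$ yields the stated expression.

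Now take any $\tau\ge0$ with a finite supremum in~\eqref{eq:D}, so that the maximand is concave on $\cA$. Adding $\xi>0$ to every $\tau_i$ raises the supremum by at most $\xi(\Gamma^2+m\bar\delta^2)$. It makes all multipliers positive and the maximand strongly concave, which implies $\tau_0>\|P_\Lambda\|$. Hence the two infima agree.
\end{proof}

To analyze $D$, call a random element $G$ of $\cH$ \emph{$\epsilon$-admissible} if it takes finitely many values and $\Ex q_i(G)\le\epsilon$ for $0\le i\le m$. By convexity, its mean lies in $\cC_\epsilon$. We denote the covariance operator of $G(x)$ by $C_G$. Randomness serves only as a device in the proofs.

\begin{lemma}\label{lem:dual}
Let $\cA$ be a slice, $0\preceq W\preceq I$, and $R\ge0$.
\begin{enumerate}
\item[(a)] If $\sum_i\tau_iq_i+\sigma(R^2-\ip e{We})\ge c$ on $\cA$, with $\tau,\sigma,c\ge0$ and $\sigma+c>0$, then $D^W(\cA)\le R^2$.
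\item[(b)] If, for some $\epsilon>0$, every $\epsilon$-admissible $G$ with values in $\cA$ has $\Ex\ip{e(G)}{We(G)}\le R^2$, then $D^W(\cA)\le R^2$.
\item[(c)] Under Assumption~\ref{as:3}, $E_\epsilon\to E$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\cA\neq\emptyset$.

(a) If $\sigma>0$, use the multipliers $\tau/\sigma$. Otherwise $c>0$. The multipliers $\tau'=(\|K(x,x)\|+1,0,\dots,0)$ give a finite supremum, and $\tau'+n\tau$ drives it to $-\infty$ as $n\to\infty$.

(b) The convex hull of the image of $\cA$ under $(q_0-\epsilon,\dots,q_m-\epsilon,R^2-\ip e{We})$ misses the open negative orthant of $\R^{m+2}$. A separating hyperplane has a nonzero normal $(\tau,\sigma)\ge0$. Apply (a) with $c=\epsilon\sum_i\tau_i$.

(c) Choose $c\in(0,1]$ with $q_i(\hat g)\le-c$ for $i\in[m]$. For $\epsilon\le c$ and $g\in\cC_\epsilon$, put $g'=g+(\epsilon/c)(\hat g-g)$. Then $q_i(g')\le0$ for $i\in[m]$. Moreover, $\|g'-g\|\le M\epsilon$ and $q_0(g')\le M\epsilon$ for a constant $M$ independent of $g$ and $\epsilon$. Let $d=\|g'-f\|$. If $d^2>M\epsilon$, set $s=M\epsilon/d^2$ and $g''=(1-s)g'+sf$, so that
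\[
q_0(g'')\le(1-s)(M\epsilon-sd^2)=0.
\]
Otherwise set $g''=f$. In both cases $g''\in\cC_0$ and $\|g''-g'\|\le\sqrt{M\epsilon}$. The claim follows because $e$ is Lipschitz.
\end{proof}

\subsection{Elimination and Rounding}
A \emph{cut} selects $v\in\cH$ and replaces $\cA$ by $\cA\cap\{\ip vg=t\}$. The outcome $t$ is not under our control, but later cuts may depend on it. Our first tool uses cuts to shorten an infeasible system of quadratic inequalities. The merging of two inequalities by a connectedness argument goes back to proofs of the S-lemma~\cite{yuan,polik}. Here, the cuts provide a connecting curve along which all the other inequalities remain true.

\begin{proposition}\label{prop:elim}
Let $n\ge2$ and $\xi>0$, and put $N(g)=1+\|g\|^2$. Suppose that the quadratics $p_1,\dots,p_n$ are nowhere all negative on a slice $\cA$. There is a rule for making at most $n(n-1)$ cuts such that, for every resulting slice $\cA'$, some $\theta\in[0,1]$ has the following property. The $n-1$ quadratics
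\[
p_1,\ \dots,\ p_{n-2},\quad(1-\theta)p_{n-1}+\theta p_n+\xi N
\]
are nowhere all negative on $\cA'$.
\end{proposition}
\begin{proof}
Put $d=p_n-p_{n-1}$ and $p^\theta=p_{n-1}+\theta d$. Choose $\kappa\in(0,1)$ with $\kappa|d|\le\xi N$ on $\cH$. Let $\mathcal M$ be the set of points of $\cA$ where $p_1,\dots,p_{n-1}$ are all negative. For $g\in\mathcal M$ we have $p_n(g)\ge0$. Hence $d(g)>0$, and
\[
p^\theta(g)<0\iff\theta<\vartheta(g):=-p_{n-1}(g)/d(g)\in(0,1].
\]

\emph{Step 1: the cuts.} Start from $\cA_1=\cA$. If any slice $\cA_k$ with $k\le n$ misses $\mathcal M$, stop and take $\theta=0$. Otherwise, let $\theta_k$ be the supremum of $\vartheta$ on $\cA_k\cap\mathcal M$. For $k<n$, choose $g_k\in\cA_k\cap\mathcal M$ with $\vartheta(g_k)>(1-\kappa)\theta_k$. Obtain $\cA_{k+1}$ by $n$ cuts that fix the affine functions $p_i[g_k,\cdot]$, $i\in[n]$.

Set $\cA'=\cA_n$ and $\theta=(1-\kappa)\theta_n$. Since $\theta_n\le\theta_k$, every function in
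\[
\mathcal P=\{p_1,\dots,p_{n-2},p^\theta\}
\]
is negative at $g_1,\dots,g_{n-1}$.

Suppose that the conclusion fails at a point $g_n\in\cA_n$. Then the functions in $\mathcal P$ are negative at $g_n$ as well. If $g_n\in\mathcal M$, then $p^{\theta_n}(g_n)\ge0$, and so $p^\theta(g_n)\ge-\xi N(g_n)$, a contradiction. Therefore $p_{n-1}(g_n)\ge0>p^\theta(g_n)$, and
\begin{equation}\label{eq:signs}
d(g_n)<0<d(g_k)\qquad(k<n).
\end{equation}

\emph{Step 2: a connecting curve.} Let $p$ be any linear combination of $p_1,\dots,p_n$. Because of the cuts, $p[g_k,g_l]$ has the same value $c_k(p)$ for all $l>k$. For $\alpha\in\R^n$, write $S_k=\sum_{l\ge k}\alpha_l$. Then
\begin{align*}
F_p(\alpha)&:=\sum\nolimits_{k,l}\alpha_k\alpha_l\,p[g_k,g_l]\\
&=\sum\nolimits_{k\le n}\alpha_k^2p(g_k)+2\sum\nolimits_{k<n}\alpha_kS_{k+1}c_k(p).
\end{align*}
A square matrix is either singular or onto, so it maps some nonzero vector into the nonpositive orthant. Hence there is $0\ne\omega\in\R^{n-1}$ with $\sum_k\omega_kc_k(p)\le0$ for all $p\in\mathcal P$. Define
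\[
\alpha_n(t)=1,\qquad\alpha_k(t)=\frac{t\omega_k}{S_{k+1}(t)}\quad(k=n-1,\dots,1).
\]
These are rational functions of $t$, regular at zero because every $S_k(0)=1$. Let $t^*$ be their smallest positive pole, or $\infty$ if there is none. On $[0,t^*)$,
\begin{equation}\label{eq:curve}
F_p(\alpha(t))=\sum_{k\le n}\alpha_k(t)^2p(g_k)+2t\sum_{k<n}\omega_kc_k(p).
\end{equation}
In particular, $F_p(\alpha(t))<0$ for all $p\in\mathcal P$.

\emph{Step 3: contradiction.} By~\eqref{eq:signs}, $F_d(\alpha(0))<0$. We claim that $F_d(\alpha(t))\to+\infty$ as $t\uparrow t^*$. If $t^*<\infty$, some $\alpha_k(t)^2$ with $k<n$ diverges, while the last term of~\eqref{eq:curve} stays bounded. If $t^*=\infty$, the largest $j$ with $\omega_j\ne0$ has $\alpha_j(t)=t\omega_j$, and its square dominates the term linear in $t$. In both cases the claim follows from~\eqref{eq:signs}.

Thus $F_d(\alpha)=0$ at some point of the curve. There $F_{p_{n-1}}=F_{p_n}=F_{p^\theta}<0$, so $F_{p_i}(\alpha)<0$ for all $i\in[n]$. After a small perturbation of $\alpha$, we also have $S_1\ne0$. The affine combination $g=\sum_k\alpha_kg_k/S_1$ lies in $\cA$ and satisfies $p_i(g)=F_{p_i}(\alpha)/S_1^2<0$ for all $i$. This contradicts the hypothesis.
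\end{proof}

Our second tool turns a random element into a deterministic one without any further violation of the constraints. Around $\mu\in\cH$, we expand
\[
q_i(\mu+h)=q_i(\mu)+2\ell_i(h)+Q_i(h),
\]
where $\ell_i$ is linear, $Q_0(h)=\|h\|^2$, and $Q_i(h)=\|h(x_i)\|^2$ for $i\in[m]$. The choice between two roots below is familiar from rank-one decompositions~\cite{sturm}.

\begin{lemma}\label{lem:root}
Let $\gamma\in\R$. Suppose that $Q_i(h)\le b_i$ and $\ell_i(h)=\gamma b_i$ for $0\le i\le m$. Then some $g=\mu+ah$, $a\in\R$, satisfies $q_i(g)\le q_i(\mu)+b_i$ for all $i$ and $\|e(g)\|^2\ge\|e(\mu)\|^2+\|h(x)\|^2$.
\end{lemma}
\begin{proof}
Both roots of $a^2+2\gamma a=1$ give the bounds on $q_i$. For either root, $\|e(g)\|^2-\|e(\mu)\|^2-\|h(x)\|^2$ equals $2a\big(\ip{e(\mu)}{h(x)}-\gamma\|h(x)\|^2\big)$. The roots have opposite signs, so one of them makes this nonnegative.
\end{proof}

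\begin{proposition}\label{prop:round}
Every $\epsilon$-admissible $G$ satisfies
\[
\Ex\|e(G)\|^2\le E_\epsilon^2+\sum\nolimits_{j=1}^m\rho_j(C_G).
\]
\end{proposition}
\begin{proof}
Let $\mu=\Ex G$. Write the covariance of $G$ as $\sum_{j=1}^nh_j\otimes h_j$ with linearly independent $h_j\in\cH$. The quantities
\[
\bar q_i=q_i(\mu)+\sum_jQ_i(h_j),\quad\bar e=\|e(\mu)\|^2+\sum_j\|h_j(x)\|^2
\]
equal $\Ex q_i(G)$ and $\Ex\|e(G)\|^2$.

Suppose that $n>m$. For a unit vector $w\in\R^n$, put $h=\sum_jw_jh_j\ne0$. The map
\[
w\mapsto\big(\ell_i(h)Q_0(h)-\ell_0(h)Q_i(h)\big)_{i\in[m]}
\]
is continuous and odd. By the Borsuk--Ulam theorem~\cite{matousek}, every such map from the unit sphere of $\R^n$ to $\R^m$ has a zero. At this zero, $\ell_i(h)=\gamma Q_i(h)$ for all $i$, with $\gamma=\ell_0(h)/Q_0(h)$.

Transform $h_1,\dots,h_n$ by an orthogonal matrix with last row $w$. This gives $h_n=h$ and preserves the covariance, $\bar q_i$ and $\bar e$. Apply Lemma~\ref{lem:root} with $b_i=Q_i(h)$, replace $\mu$ by the resulting $g$, and delete $h_n$. No $\bar q_i$ increases, and $\bar e$ does not decrease.

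Repeat until $n\le m$. The final $\mu$ lies in $\cC_\epsilon$. The remaining operator $C'=\sum_jh_j(x)\otimes h_j(x)$ has rank at most $m$ and satisfies $C'\preceq C_G$. Therefore $\bar e\le E_\epsilon^2+\tr C'\le E_\epsilon^2+\sum_{j\le m}\rho_j(C_G)$.
\end{proof}

\subsection{Kernel Ridge Regression}
We do not know which slice contains $f$, so we take the worst outcome of every cut. Set $D_0=D$ and
\[
D_{r+1}(\cA)=\inf_{v\in\cH}\ \sup_{t\in\R}\ D_r\big(\cA\cap\{\ip vg=t\}\big).
\]
The bound of level $r$ is $B_r=\sqrt{D_r(\cH)}$. The choice $v=0$ shows that $B_r$ is nonincreasing in $r$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, and let $x\in\mathcal X$.
\begin{enumerate}
\item[1)] For every $r\ge0$, $\|s^*(x)-f(x)\|_\cY\le E\le B_r$.
\end{enumerate}
If Assumption~\ref{as:3} also holds, then:
\begin{enumerate}
\item[2)] For every kernel, $B_r=E$ whenever
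\[
r\ge(m+1)(m+2)(m+3)/3.
\]
\item[3)] For every kernel and every $r\ge m$,
\[
B_r\le\sqrt{\frac{r+1}{r+1-m}}\;E .
\]
\item[4)] If $K=kT$ is separable, then $B_m=E$. More precisely, let $V_s$ be the spectral subspace of $T$ for $(s,\infty)$, and let $\theta=\inf\{s\ge0:\dim V_s\le m\}$. Then $\dim V_\theta\le m$ and, with $\Pi$ the orthogonal projector onto $V_\theta$,
\begin{equation}\label{eq:exact}
E^2=\sup_{t\in V_\theta}D\big(\{g:\Pi g(x)=t\}\big).
\end{equation}
\end{enumerate}
\end{theorem}

We comment on the statement before proving it. Part 2 gives the smallest valid bound, so it is never larger than~\eqref{eq:wj}, and it holds under weaker assumptions. In part 4, the cuts are explicit and independent of the data: for compact $T$, they are coordinates of $g(x)$ along at most $m$ leading eigenvectors. For $T=I$ and $\dim\cY>m$, no cut is needed, in agreement with~\cite{beck}. Section~\ref{sec:ex} shows that the level $m$ cannot be lowered in part 3 or part 4. The proofs use $s^*(x)$ only as a fixed vector, so the theorem applies to any other predictor.

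\begin{remark}[Computation]
Any choice of cuts and multipliers gives a valid bound, provided that the suprema over the outcomes are global. The cuts that prove part 2 come from nonconvex subproblems, and we do not claim an efficient algorithm for $E$. Indeed, computing $E$ is NP-hard. Let $L$ be the Laplacian of a graph on $m$ vertices, take $\cH\cong\R^m$ and $\cY=\R^m$, and fix a unit vector $u$. Let $w\in\R^m$ represent the map with $g(x_i)=w_iu$ and $g(x)=L^{1/2}w$. For $\bm y=0$, $\bar\delta=1$ and $\Gamma=\sqrt m$, the value $E^2$ is four times the maximum cut of the graph.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} For $g\in\cC_0\cap\cA$, we have $\|e(g)\|^2\le D(\cA)$. Choosing $t=\ip vg$ gives $\|e(g)\|^2\le D_r(\cA)$ by induction. Finally, $f\in\cC_0$.

In the other parts, we prove $B_r\le R$ by giving a rule for at most $r$ cuts after which $D(\cA)\le R^2$ for all outcomes.

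\emph{Part 2.} Fix $\epsilon>0$ and put $R^2=E_\epsilon^2+\epsilon$. The $m+2$ quadratics
\[
q_0-\epsilon,\ \dots,\ q_m-\epsilon,\quad R^2-\|e\|^2-\epsilon
\]
are nowhere all negative on $\cH$. Choose $\xi>0$ with $(m+1)\xi(1+\Gamma^2)\le\epsilon/2$. Apply Proposition~\ref{prop:elim} successively for $n=m+2,\dots,2$. The number of cuts is at most
\[
\sum\nolimits_{n=2}^{m+2}n(n-1)=(m+1)(m+2)(m+3)/3.
\]
One quadratic remains, and it is nonnegative on the final slice $\cA$. It is a convex combination of the original ones, with weights $\tau_0,\dots,\tau_m,\sigma$, plus $\xi'N$ with $0\le\xi'\le(m+1)\xi$. Since $N=q_0+1+\Gamma^2$,
\[
\xi'q_0+\sum\nolimits_i\tau_iq_i+\sigma(R^2-\|e\|^2)\ge\epsilon/2\quad\text{on }\cA .
\]
Lemma~\ref{lem:dual}(a) gives $D(\cA)\le R^2$. Hence $B_r^2\le E_\epsilon^2+\epsilon$. Let $\epsilon\downarrow0$ and use Lemma~\ref{lem:dual}(c).

\emph{Part 3.} Take any $R>0$ with $E^2<(1-\frac m{r+1})R^2$. By Lemma~\ref{lem:dual}(c), there are $\epsilon,\eta,\eta'>0$ with
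\begin{equation}\label{eq:eta}
\frac{R^2}{r+1}<\eta<\eta'\le\frac{R^2-E_\epsilon^2}m .
\end{equation}
Let $\cS(\cA)$ be the set of $\epsilon$-admissible $G$ with values in $\cA$ and $\Ex\|e(G)\|^2=R^2$. It is closed under mixing of laws.

If $\cS(\cA)$ is empty, then $D(\cA)\le R^2$. Otherwise, Lemma~\ref{lem:dual}(b) would provide an $\epsilon$-admissible $G$ on $\cA$ with $\Ex\|e(G)\|^2>R^2$. Its mean $\mu$ has $\|e(\mu)\|\le E_\epsilon<R$, so $\mu+s(G-\mu)$ would lie in $\cS(\cA)$ for some $s\in(0,1)$.

It remains to make $\cS(\cA)$ empty. For finite-rank $C\succeq0$, let
\[
\psi(C)=\sum\nolimits_j\min\{\rho_j(C),\eta\}.
\]
This is the minimum of $\eta\tr U+\tr((I-U)C)$ over finite-rank orthogonal projectors $U$, so $\psi$ is concave and monotone. For $G\in\cS(\cA)$, Proposition~\ref{prop:round} and~\eqref{eq:eta} give $\rho_1(C_G)\ge\eta'$. Hence, if $\cS(\cA)$ is nonempty,
\[
\eta\le\Psi(\cA):=\sup\nolimits_{G\in\cS(\cA)}\psi(C_G)\le R^2 .
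\]

Fix $\xi>0$ with $r\xi<(r+1)\eta-R^2$, and put $s=1-\eta/\eta'$. Choose $G_0\in\cS(\cA)$ with $\psi(C_{G_0})\ge\Psi(\cA)-s\xi$. Let $u$ be a leading unit eigenvector of $C_{G_0}$, and make the cut that fixes $\ip u{g(x)}$. On any resulting slice $\cA'$, every $G\in\cS(\cA')$ has $C_Gu=0$.

The mixture of $G_0$ and $G$ with weights $1-s$ and $s$ belongs to $\cS(\cA)$. Its output covariance dominates $(1-s)C_{G_0}+sC_G$, which equals
\[
(1-s)\big(C_{G_0}-(\eta'-\eta)u\otimes u\big)+s\big(C_G+\eta\,u\otimes u\big).
\]
On the two operators in large parentheses, $\psi$ takes the values $\psi(C_{G_0})$ and $\psi(C_G)+\eta$. By monotonicity and concavity,
\[
\Psi(\cA)\ge(1-s)\Psi(\cA)-s\xi+s\big(\psi(C_G)+\eta\big).
\]
Thus $\Psi(\cA')\le\Psi(\cA)-\eta+\xi$ whenever $\cS(\cA')\neq\emptyset$. If $\cS$ were nonempty after $r$ such cuts, we would have $\eta\le R^2-r(\eta-\xi)$, contrary to the choice of $\xi$. Hence $B_r\le R$.

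\emph{Part 4.} As $s\downarrow\theta$, the spaces $V_s$ increase and their union is dense in $V_\theta$. Hence $\dim V_\theta\le m$. Let $G$ be $\epsilon$-admissible on one of the slices in~\eqref{eq:exact}. Put
\[
\mu=\Ex G,\quad\zeta=G-\mu,\quad\sigma^2=\Ex\|\zeta(x)\|^2,\quad b_i=\Ex Q_i(\zeta).
\]
We show that $\Ex\|e(G)\|^2=\|e(\mu)\|^2+\sigma^2\le E_\epsilon^2$. This is clear if $\sigma=0$. Otherwise, define the scalar function
\[
\varphi(\cdot)=\sigma^{-1}\Ex\ip{\zeta(x)}{\zeta(\cdot)} .
\]
We have $\zeta(x)\in V_\theta^\perp$, and $T\preceq\theta I$ on this subspace. By~\eqref{eq:sep} and the Cauchy--Schwarz inequality,
\[
\varphi(x)=\sigma,\qquad\varphi(x_i)^2\le b_i,\qquad\|\varphi\|_{\cH_k}^2\le\theta b_0 .
\]
In particular, $\theta>0$ and $b_0>0$.

Fix $\kappa\in(0,1)$. The space $V_{\kappa^2\theta}$ has dimension at least $m+1$, and on it $T$ has an inverse of norm at most $1/(\kappa^2\theta)$. For $u$ in this space, put $h_u=\kappa\varphi(\cdot)u$. Applying~\eqref{eq:sep} to $T^{-1}u$ gives $h_u\in\cH$ and $Q_0(h_u)\le b_0\|u\|^2$. Also, $Q_i(h_u)\le b_i\|u\|^2$ for $i\in[m]$. The $m$ linear equations
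\[
\ell_i(h_u)\,b_0=\ell_0(h_u)\,b_i,\qquad i\in[m],
\]
have a solution with $\|u\|=1$. Since $q_i(\mu)+b_i=\Ex q_i(G)\le\epsilon$, Lemma~\ref{lem:root} provides $g\in\cC_\epsilon$ with $\|e(g)\|^2\ge\|e(\mu)\|^2+\kappa^2\sigma^2$. Letting $\kappa\uparrow1$ proves the claim.

By Lemma~\ref{lem:dual}(b) and (c), the right side of~\eqref{eq:exact} is at most $E^2$. It is also at least $B_m^2\ge E^2$.
\end{proof}

\subsection{Bounds from Convex Programs}
For separable kernels, which include both experiments of~\cite{wang}, a single convex program already does at least as well as~\eqref{eq:wj}.

\begin{proposition}
If $K=kT$ and $K_{XX}$ is invertible, then $B_0\le B_{\rm WJ}$.
\end{proposition}
\begin{proof}
With $w=k_{XX}^{-1}k_{Xx}\in\R^m$, we have $\nabla=\bar\delta\|w\|_1$ and
\begin{align*}
e(g)={}&\Big[g(x)-\sum\nolimits_iw_ig(x_i)\Big]+\sum\nolimits_iw_i(g(x_i)-y_i)\\
&+\hat s(x)-s^*(x).
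\end{align*}
Let $\bm g=(g(x_i))_i$. The bracket is the value at $x$ of the component of $g$ orthogonal to the ranges of the $\Phi(x_i)$. Its squared norm is therefore at most $\|P(x)\|(\|g\|^2-\ip{\bm g}{K_{XX}^{-1}\bm g})$.

Substitute an $\epsilon$-admissible $G$. Apply Jensen's inequality to $\ip{\bm g}{K_{XX}^{-1}\bm g}$ and Minkowski's inequality to the sum. This bounds $(\Ex\|e(G)\|^2)^{1/2}$ by~\eqref{eq:wj} with $\Gamma^2+\epsilon$ and $\bar\delta^2+\epsilon$ in place of $\Gamma^2$ and $\bar\delta^2$. Use Lemma~\ref{lem:dual}(b) and let $\epsilon\downarrow0$.
\end{proof}

Level zero has no guarantee relative to $E$. We obtain one, for every kernel, by adding $m$ directional bounds
\[
\chi(u)=\sup\nolimits_{g\in\cC_0}|\ip u{e(g)}| .
\]
Each of these is given by two convex programs of the kind solved in~\cite{lahr26}. Let $\mathcal U$ be the set of operators on $\cY$ with $0\preceq U\preceq I$ and $\tr U\le m$, and put $\Omega(U)=D^{I-U}(\cH)$. Minimizing $\Omega$ over $\mathcal U$ is a convex problem in $(U,\tau)$.

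\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:1}--\ref{as:2} hold. For $U\in\mathcal U$, let $u_j$ be orthonormal eigenvectors for the eigenvalues $\rho_j=\rho_j(U)$, and define
\[
B_U^2=\frac{\Omega(U)+\sum_{j=1}^m(\rho_j-\rho_{m+1})\chi(u_j)^2}{1-\rho_{m+1}},
\]
omitting terms with $\rho_j=0$. Then
\[
\|s^*(x)-f(x)\|_\cY^2\le B_U^2\le(m+1)\max\{\Omega(U),E^2\}.
\]
Under Assumption~\ref{as:3}, $\inf_{U\in\mathcal U}\Omega(U)\le E^2$.
\end{theorem}

Thus a minimizer of $\Omega$ gives $B_U\le\sqrt{m+1}\,E$, and approximate minimizers approach this factor. For $\cY=\R^d$, one may restrict $g$ to the span of the ranges of $\Phi(x)$ and the $\Phi(x_i)$. The bound then requires one semidefinite program and $2m$ convex quadratically constrained programs, all of size polynomial in $m$ and $d$.

\begin{proof}
The trace constraint gives $\rho_{m+1}\le m/(m+1)<1$. For $z=e(f)$, we have $\ip z{(I-U)z}\le\Omega(U)$ and
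\[
\ip z{Uz}\le\rho_{m+1}\|z\|^2+\sum\nolimits_{j\le m}(\rho_j-\rho_{m+1})\chi(u_j)^2 .
\]
Adding these proves the first inequality. The second follows from $\chi(u_j)\le E$ and
\[
1+\sum\nolimits_{j\le m}(\rho_j-\rho_{m+1})\le(m+1)(1-\rho_{m+1}).
\]

For the last claim, we use Fan's minimax theorem~\cite{fan}: a minimum over a compact convex set and a supremum over a convex set can be exchanged if the function is affine in each variable and continuous in the first. The set $\mathcal U$ is convex, closed and bounded in the Hilbert--Schmidt norm, hence weakly compact. The theorem therefore applies to $\Ex\ip{e(G)}{(I-U)e(G)}$, with $U\in\mathcal U$ and the laws of $\epsilon$-admissible $G$.

For fixed $G$, take $U$ to be the projector onto the leading $\min\{m,\operatorname{rank}C_G\}$ eigenvectors of $C_G$. The expectation is then at most $\Ex\|e(G)\|^2-\sum_{j\le m}\rho_j(C_G)$, which is at most $E_\epsilon^2$ by Proposition~\ref{prop:round}. Hence a single $U$ achieves this for all $G$, and Lemma~\ref{lem:dual}(b) gives $\Omega(U)\le E_\epsilon^2$. Let $\epsilon\downarrow0$.
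\end{proof}

\section{Numerical Examples}\label{sec:ex}
We consider one finite-dimensional and one function-valued example. Both are evaluated analytically.

\subsection{Finite-Dimensional Vector Output}
Let $\cY=\R^m$ and $K\equiv I$, so that $\cH$ consists of the constant maps. Let $a_0,\dots,a_m$ be the unit vertices of a regular simplex centered at the origin, so $\ip{a_i}{a_j}=-1/m$ for $i\ne j$. For $\xi>0$, take
\[
y_i=a_i-a_0,\qquad\Gamma^2=\bar\delta^2=1+\xi^2,\qquad\lambda=1 .
\]
Then $s^*\equiv-a_0$, and Assumptions~\ref{as:1}--\ref{as:3} hold with $f=\hat g=s^*$. In terms of $z=e(g)$,
\[
q_i=\|z\|^2-2\ip{a_i}z-\xi^2,\qquad0\le i\le m .
\]
Every feasible $z$ satisfies $\ip{a_i}z\ge-\xi^2/2$ for all $i$. These inequalities define the simplex with vertices $m\xi^2a_j/2$. Since $z=0$ is strictly feasible, $0<E\le m\xi^2/2$.

Now make any $r<m$ cuts, and choose the outcomes so that $z=0$ stays in the slice. The slice then contains $z=\pm\xi u$ for some unit vector $u$. Each $q_i$ averages to zero over these two points, so $B_r\ge\xi$. Therefore
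\[
B_r/E\ge2/(m\xi)\to\infty\quad\text{as }\xi\downarrow0,
\]
whereas $B_m=E$. For $m=10$ and $\xi=10^{-3}$, the bound drops from $B_9\ge10^{-3}$ to $B_{10}\le5\cdot10^{-6}$.

Every set $\{\sum_i\tau_iq_i\le0\}$ also contains one of the two points. Hence no single ellipsoid from~\cite[Corollary~1]{lahr26} certifies an error below $\xi$.

\subsection{Function-Valued Output}
Let $\cY$ be an infinite-dimensional scalar RKHS, and let $K=kI$ with $k$ the Gaussian kernel of length scale $0.1$, as in~\cite{wang}. Take $x_1=0$, $x_2=h$, $x=0.1$, $\bm y=0$, $\Gamma=1$ and $\bar\delta=0.1$. Here $V_\theta=\{0\}$ and $s^*=0$, so $B_0=E\le1$ for every $h$. In contrast,
\[
B_{\rm WJ}\ge\nabla\ge\bar\delta\,\frac{|k(x,x_2)-k(x,x_1)|}{1-k(x_1,x_2)} .
\]
The right side exceeds $12$ at $h=10^{-3}$ and grows like $1/h$ as the two inputs approach each other.

\section{Conclusion}
We have shown that the worst-case error of vector-valued KRR under bounded noise is recovered exactly by a convex program conditioned on $O(m^3)$ adaptively chosen scalars, for any kernel and any output Hilbert space. With $m$ scalars, the bound is exact for separable kernels and within $\sqrt{m+1}$ in general, and fewer scalars give no finite factor. The factor $\sqrt{m+1}$ is also achievable by convex programs alone. We have not determined the smallest exact level for general kernels, which lies between $m$ and $O(m^3)$, or whether the intermediate factors in Theorem~\ref{thm:main} are sharp.

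\end{document}
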